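\documentclass{elsart}

\usepackage{amssymb,amsmath}

\newcommand\C{\mathbb C}
\newcommand\D{\mathcal D}
\newcommand\diag{\operatorname{diag}}
\newcommand\sgn{\operatorname{sgn}}
\newcommand\dist{\operatorname{dist}}
\newcommand\Tor{\operatorname{Tor}}

\begin{document}

\begin{frontmatter}

\title{Phylogenetic ideals and varieties for models with invariable sites on binary trees}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For the general Markov and group-based models of sequence evolution, all phylogenetic invariants are generated by ones attached to single vertices of the tree. The argument for this breaks down once an unknown proportion of sites is invariable. We determine the homogeneous phylogenetic ideal of the 2-state general Markov plus invariable sites (GM+I) model on every binary tree with at least four taxa. If the tree has $c$ cherries, the ideal is generated by the $3\times3$ minors of edge flattenings that avoid the constant patterns, together with $8(c-2)$ new explicit cubics. A 2007 conjecture of Allman and Rhodes, that the minors suffice, is thus true exactly for caterpillar trees, although it always holds up to radical. For any fixed number of states, we show that the GM+I variety of a binary tree is defined set-theoretically in a degree independent of the tree. For the Jukes--Cantor and Kimura models with invariable sites on binary trees, the ideal itself is generated in such a degree. These last two bounds are not explicit.
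\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A Markov model of sequence evolution on a tree forces polynomial relations among the expected frequencies of site patterns. These \emph{phylogenetic invariants} \cite{CF,Lake} underlie many proofs of identifiability, and one would like to know all of them. When every site evolves by the same process, the theory is well developed. Sturmfels and Sullivant \cite{SS} found generators for the ideals of the Jukes--Cantor and Kimura models on binary trees, and Allman and Rhodes \cite{ARgm} did so for the 2-state general Markov (GM) model. Draisma and Kuttler \cite{DK} proved a gluing theorem covering all equivariant models: the ideal of a tree is a sum of ideals attached to its vertices. (See \cite{HCSS} for a recent application to tensor networks.) On binary trees, the degrees of the generators are therefore bounded independently of the number of taxa. Set-theoretic bounds for trees of arbitrary valence appear in \cite{DKbr,DE}.

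The models used in data analysis, however, usually allow sites to differ, and about these much less is known. Particular invariants have been put to good use, such as minors of flattenings \cite{ARid,RS} and linear invariants \cite{CS}. But apart from mixtures with so many classes that they fill out a linear space, we know of no model with rate variation whose ideal has been determined on all binary trees. The gluing theorem is not available, because the class of a site is a hidden variable shared by the whole tree.

The simplest form of rate variation, and one of the most common, declares an unknown proportion of sites invariable \cite{SHL}. In proving generic identifiability of the resulting GM+I model, Allman and Rhodes \cite{AR} observed that its ideal comes from the GM ideal by eliminating the frequencies of the constant patterns. They computed this elimination for two states and four or five taxa, and conjectured that on every binary tree the result is generated by the $3\times3$ minors of edge flattenings that avoid those frequencies.

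\smallskip

In this paper we determine the 2-state GM+I ideal for all binary trees with at least four taxa (Theorem \ref{thm:main}). The conjecture first fails at six taxa. At a vertex not adjacent to a leaf, three minors from three different edges can be added so that the constant patterns cancel. Each such vertex contributes exactly eight new cubic generators, and nothing further is needed in any degree. Thus the conjecture holds precisely for caterpillars. The square of the ideal always lies in the conjectured one, so the minors do define the correct variety.

For DNA, generators are not known even for the GM model on three taxa, so one asks instead whether large trees require invariants of ever larger degree. We show that for defining the variety they do not. For any fixed number of states, membership in the GM+I variety of a binary tree can be tested on a bounded number of vertices at a time, and the variety is the zero set of invariants of bounded degree (Theorem \ref{thm:bounded}). For the Jukes--Cantor and Kimura models with invariable sites on binary trees, we prove the stronger statement that the ideal is generated in bounded degree (Theorem \ref{thm:group}). Both proofs use Noetherianity and give no numerical value for the bound.

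\section{Models with Invariable Sites}\label{sec:model}

Throughout, $T$ is an unrooted binary tree whose leaves are labeled by $n\ge4$ taxa. An edge divides the taxa into two \emph{sides}, and an internal vertex divides them into three. An edge is \emph{internal} if neither end is a leaf. A \emph{cherry} is a pair of leaves with a common neighbor, and $T$ is a \emph{caterpillar} if it has just two cherries.

The states are $0,\dots,\kappa-1$, and a \emph{pattern} $w$ assigns a state to each taxon. Under the GM model, a state is drawn from an arbitrary distribution at a root and passed along each edge by an arbitrary Markov matrix. This gives a distribution $P_0\in(\C^\kappa)^{\otimes n}$ on patterns. Adding a proportion $\delta$ of invariable sites, with arbitrary state distribution $\boldsymbol\pi_I$, gives
$$P=(1-\delta)P_0+\delta\diag(\boldsymbol\pi_I).$$

Let $V_T$ be the Zariski closure of the set of complex multiples of the distributions $P_0$, and let $\D$ be the $\kappa$-dimensional space of diagonal tensors. The variety of the model with invariable sites is the cone
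$$V_T^+=\overline{V_T+\D}.$$
As $V_T+\D$ is constructible, its Zariski and Euclidean closures agree.

Let $S=\C[p_w]$ be the polynomial ring in all pattern frequencies, $S'$ the subring generated by those of nonconstant patterns, and $I_T\subset S$ the ideal of $V_T$. A polynomial vanishes on $V_T+\D$ exactly when its coefficients, as a polynomial in the $\kappa$ remaining variables, vanish on $V_T$. Hence, as noted in \cite{AR}, the ideal of $V_T^+$ is generated by
$$J_T=I_T\cap S'.$$
All invariants of the model are generated by $J_T$ and $1-\sum_wp_w$.

For an edge $e$, the \emph{flattening} $F_e$ is the matrix $(p_{ab})$ whose rows and columns are indexed by the patterns $a$ and $b$ on the two sides of $e$. In the next two sections $\kappa=2$. We then write
$$x=p_{0\dots0},\qquad y=p_{1\dots1},$$
and let $I_e\subset S$ be the ideal of $3\times3$ minors of $F_e$.

\begin{thm}[\cite{ARgm}]\label{thm:GM}
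For the 2-state GM model, $I_T=\sum_e I_e$, the sum being over internal edges.
\end{thm}

Let $K_T\subseteq J_T$ be the ideal of $S'$ generated by those of these minors that involve neither $x$ nor $y$. The conjecture of \cite{AR} is that $J_T=K_T$. Adjoining $1-\sum_wp_w$ to both ideals does not change the question, since this relation merely eliminates $x$.

\section{New Invariants for the 2-state Model}\label{sec:new}

Let $v$ be an internal vertex, with edges $e_1,e_2,e_3$ and corresponding sides $A_1,A_2,A_3$ in some fixed order. Call a pattern $w$ \emph{variable at $v$} if it is nonconstant on each $A_i$. Then the $e_i$ are internal, so each $A_i$ is divided into two clades at the other end of $e_i$. Call $w$ \emph{elementary at $v$} if it is variable at $v$ and constant on each of these six clades.

If $T$ has $c$ cherries, its internal edges form a tree with $c$ leaves, and so with $c-2$ vertices of valence 3. There are thus $8(c-2)$ pairs $(v,w)$ with $w$ elementary at $v$.

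Fix $w$ variable at $v$. On each side let the symbols $0$ and $1$ denote the constant patterns, and let $2$ denote the restriction of $w$. This singles out 27 variables $p_{ijk}$, with $p_{000}=x$, $p_{111}=y$, and $p_{222}=p_w$. For example, on the 6-taxon tree with three cherries, the symbols $0,1,2$ may stand for $00,11,01$ on each cherry. For a permutation $\sigma$ of $\{0,1,2\}$, put
$$\alpha_\sigma=\det(p_{i,j,\sigma(j)})_{i,j},\quad
\beta_\sigma=\det(p_{\sigma(j),i,j})_{i,j},\quad
\gamma_\sigma=\det(p_{j,\sigma(j),i})_{i,j}.$$
These are minors of $F_{e_1},F_{e_2},F_{e_3}$. They involve $x$ exactly when $\sigma(0)=0$, and $y$ exactly when $\sigma(1)=1$. Define
$$\Phi_\sigma=\alpha_\sigma+\beta_\sigma+\gamma_\sigma,\qquad h_{v,w}=\Phi_{(02)}.$$

\begin{prop}\label{prop:new}
If $w$ is variable at $v$, then $h_{v,w}\in J_T$. The $8(c-2)$ cubics $h_{v,w}$ with $w$ elementary at $v$ are linearly independent modulo $K_T$.
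\end{prop}

\begin{pf}
The monomials in these minors have the form $\prod_l p_{r(l),s(l),t(l)}$ for permutations $r,s,t$. They correspond bijectively to the triples
$$(\sigma_1,\sigma_2,\sigma_3)=(ts^{-1},rt^{-1},sr^{-1}),\qquad \sigma_3\sigma_2\sigma_1=1.$$
The coefficient of such a monomial in $\sum_\sigma(a_\sigma\alpha_\sigma+b_\sigma\beta_\sigma+c_\sigma\gamma_\sigma)$ is
\begin{equation}\label{eq:coef}
a_{\sigma_1}\sgn\sigma_3+b_{\sigma_2}\sgn\sigma_1+c_{\sigma_3}\sgn\sigma_2.
\end{equation}
Either none or two of the $\sigma_i$ are odd. So (\ref{eq:coef}) vanishes if $a,b,c$ are all the indicator function of the odd permutations, and
\begin{equation}\label{eq:three}
\Phi_{(01)}+\Phi_{(02)}+\Phi_{(12)}=0.
\end{equation}
Now $h_{v,w}$ is free of $x$ by definition, and free of $y$ by (\ref{eq:three}). Hence it lies in $J_T$.

Grade $S$ by giving $p_u$ the degree $(u,1)\in\mathbb Z^{n+1}$. Then $K_T$ and $h_{v,w}$ are homogeneous, and the degree of $h_{v,w}$ determines $w$. A pattern elementary at $v$ is variable at no other vertex. It therefore suffices to show $h_{v,w}\notin K_T$ for one elementary pair at a time.

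Suppose $h_{v,w}\in K_T$, and set all variables but the 27 $p_{ijk}$ to zero. An edge other than $e_1,e_2,e_3$ has a side contained in one of the six clades. Its flattening is left with only two nonzero rows or columns, so its minors vanish. Thus $h_{v,w}$ is a linear combination of minors of flattenings of $(p_{ijk})$ that avoid $x$ and $y$. Keeping only the terms in which each symbol occurs once in each position, we obtain a relation
$$\sum_\sigma(a_\sigma\alpha_\sigma+b_\sigma\beta_\sigma+c_\sigma\gamma_\sigma)=0,\qquad a_{(02)}=1,\quad a_{(12)}=0,\quad c_{\rm id}=0.$$
For transpositions $s,t$, equation (\ref{eq:coef}) gives $a_s-b_t=c_{st}$. Taking $s=t$ shows $a_s=b_s$. Hence $a_s-a_{s\rho}=c_\rho$ for a 3-cycle $\rho$, and summing over $s$ gives $3c_\rho=0$. So $a_s$ is the same for all three transpositions, a contradiction.\hfill\qed
\end{pf}

Since $y$ cancels, the new invariant may be written
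$$h_{v,w}=
\begin{vmatrix}p_{002}&p_{011}&p_{020}\\p_{102}&0&p_{120}\\p_{202}&p_{211}&p_{220}\end{vmatrix}+
\begin{vmatrix}p_{200}&p_{101}&p_{002}\\p_{210}&0&p_{012}\\p_{220}&p_{121}&p_{022}\end{vmatrix}+
\begin{vmatrix}p_{020}&p_{110}&p_{200}\\p_{021}&0&p_{201}\\p_{022}&p_{112}&p_{202}\end{vmatrix}.$$

We record one symmetry. Let a bar denote the interchange of the two states, on patterns and on $S$. It exchanges $x$ and $y$, and preserves $K_T$ and each $I_e$. It takes $\Phi_{(02)}$ for $w$ to $\Phi_{(12)}$ for $\bar w$. As $\Phi_{(01)}\in K_T$, equation (\ref{eq:three}) gives
\begin{equation}\label{eq:bar}
\overline{h_{v,w}}\equiv-h_{v,\bar w}\pmod{K_T}.
\end{equation}

\section{The Ideal of the 2-state GM+I Model}\label{sec:ideal}

We now show that no further generators are needed. An element of $J_T$ is a sum of elements of the $I_e$ in which $x$ and $y$ cancel. We lower the degrees of the summands in these variables one step at a time. For the first variable this is always possible, and for the second the only obstructions are the cubics just found.

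In this section $e,f,g$ denote internal edges. For $0\le i,j\le\infty$, let $S(i,j)$ be the space of polynomials of degree at most $i$ in $x$ and at most $j$ in $y$, and put
$$L(i,j)=\sum_e\bigl(I_e\cap S(i,j)\bigr).$$
Order the rows and columns of $F_e$ with the all-0 pattern first and the all-1 pattern last. Let $Y_e\subset S'[x]$ be the ideal of $2\times2$ minors of $F_e$ that use neither the last row nor the last column. Let $Z_e\subset S'$ be the ideal generated by the $p_w$ with $w$ nonconstant on both sides of $e$. Note that if $p_w\in Z_e\cap Z_f$, then $p_w\in Z_g$ for every $g$ between $e$ and $f$.

\subsection{Two edges at a time}

We use a theorem of Fieldsteel and Klein \cite[Theorem 4.1]{FK}, also proved by Illian and Li. Let $X_1,\dots,X_r$ be matrices of equal size whose entries are distinct indeterminates. Then the $s\times s$ minors of their horizontal concatenation and the $t\times t$ minors of their vertical concatenation together form a Gr\"obner basis, for a term order in which the leading term of each minor is its main diagonal.

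\begin{lem}\label{lem:GB}
The space $(I_e+I_f)\cap S(i,j)$ is spanned by those products of a monomial and a $3\times3$ minor of $F_e$ or $F_f$ that lie in $S(i,j)$. Here $e=f$ is allowed, so $L(0,0)=K_T$. The analogous statement holds for $Y_e\cap S(i,0)$ and the generators of $Y_e$.
\end{lem}

\begin{pf}
If $e\ne f$, their splits are $A\,|\,B\cup C$ and $A\cup B\,|\,C$. For each pattern $b$ on $B$, let $X_b=(p_{abc})_{a,c}$. Order the patterns on each of $A,B,C$ with all 0s first and all 1s last. Then $F_e$ and $F_f$ are the two concatenations of the $X_b$. In both, $x$ is the upper left entry and $y$ the lower right.

So if $x$ or $y$ occurs in a square submatrix, it occurs on the main diagonal. A monomial times a minor therefore lies in $S(i,j)$ whenever its leading term does, and the division algorithm never leaves $S(i,j)$. The remaining cases follow in the same way, with $r=1$.\hfill\qed
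\end{pf}

\begin{lem}\label{lem:lead}
Let $k\ge1$.
\begin{enumerate}
\item The coefficient of $y^k$ in an element of $I_e\cap S(\infty,k)$ lies in $Y_e$.
\item The coefficient of $x^k$ in an element of $Y_e\cap S(k,0)$ lies in $Z_e$.
\item Each $a\in Y_e\cap Y_f\cap S(i,0)$ is the coefficient of $y$ in an element of $I_e\cap I_f\cap S(i,1)$.
\end{enumerate}
\end{lem}

\begin{pf}
For (1), by Lemma \ref{lem:GB} we need only consider a monomial times a minor. If the minor involves $y$, the cofactor of $y$ is a generator of $Y_e$. If not, it omits the last row or the last column of $F_e$, say the column. Expanding along its bottom row then shows that it lies in $Y_e$. The proof of (2) is the same, using the first row and column.

For (3), bordering a generator $q$ of $Y_e$ by the last row and column gives a minor with $y$-coefficient $q$, of the same degree in $x$ as $q$. By Lemma \ref{lem:GB}, $a$ is therefore the $y$-coefficient of some $u_e\in I_e\cap S(i,1)$, and likewise of some $u_f\in I_f\cap S(i,1)$. By the same lemma, $u_e-u_f=u_e'-u_f'$ with $u'_e\in I_e\cap S(i,0)$ and $u'_f\in I_f\cap S(i,0)$. Take $u_e-u_e'=u_f-u_f'$.\hfill\qed
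\end{pf}

A \emph{relation} is a family $a=(a_e)$ with $a_e\in Y_e$ and $\sum_ea_e=0$. A \emph{chain} is an antisymmetric matrix $b=(b_{ef})$ with $b_{ef}\in Y_e\cap Y_f$. The row sums of a chain form a relation $\partial b$.

\begin{lem}\label{lem:step}
Let $k\ge1$ and $u_e\in I_e\cap S(i,k)$. Suppose the coefficients of $y^k$ in the $u_e$ form the relation $\partial b$, for a chain $b$ with entries in $S(i,0)$. Then $\sum_eu_e\in L(i,k-1)$.
\end{lem}

\begin{pf}
By Lemma \ref{lem:lead}(3), choose $u_{ef}=-u_{fe}\in I_e\cap I_f\cap S(i,1)$ with $y$-coefficient $b_{ef}$. Replacing each $u_e$ by $u_e-y^{k-1}\sum_fu_{ef}$ removes the terms in $y^k$ and leaves the sum unchanged.\hfill\qed
\end{pf}

The next proof uses the exchange of partial patterns across an edge, an operation familiar from toric fiber products \cite{SS,Sull}.

\begin{lem}\label{lem:exact}
Every relation is $\partial b$ for some chain $b$.
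\end{lem}

\begin{pf}
View a monomial $\mu\in S'[x]$ as a list of patterns, and call a pattern \emph{active} at $e$ if it has a 0 on each side of $e$. The generators of $Y_e$ are the binomials that exchange one side of two active patterns. Let $\pi_e\mu$ be the average of the monomials obtained by permuting, in all ways, the parts of the active patterns on one side of $e$. The choice of side does not matter. Since $\pi_eY_e=0$ and $\mu-\pi_e\mu\in Y_e$, the linear map $\pi_e$ is a projection with kernel $Y_e$.

For splits $A\,|\,B\cup C$ and $A\cup B\,|\,C$, compute $\pi_e$ by permuting $A$-parts and $\pi_f$ by permuting $C$-parts. Neither operation changes which members of the list have a 0 in $A$, in $B$, or in $C$. So neither changes which members are active for the other, and $\pi_e$ and $\pi_f$ commute.

Thus $S'[x]$ is the direct sum of the joint eigenspaces of the $\pi_e$, and each $Y_e$ is a sum of some of these. We may assume that the relation $a$ is nonzero, with all entries in one joint eigenspace. This space lies in some $Y_f$. Put $b_{ef}=-b_{fe}=a_e$ for $e\ne f$, and let the other entries be zero.\hfill\qed
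\end{pf}

\begin{cor}\label{cor:one}
$I_T\cap S(0,\infty)=L(0,\infty)$.
\end{cor}

\begin{pf}
By symmetry it suffices to treat $u\in I_T\cap S(\infty,0)$. By Theorem \ref{thm:GM}, $u\in L(\infty,k)$ for some $k$. If $k\ge1$, the coefficients of $y^k$ in its summands form a relation, by Lemma \ref{lem:lead}(1). Lemmas \ref{lem:exact} and \ref{lem:step} give $u\in L(\infty,k-1)$. Repeating this, $u\in L(\infty,0)$.\hfill\qed
\end{pf}

\subsection{Three edges at a time}

To eliminate the second variable we need chains free of $x$. Three distinct edges either lie on a path, or lie in the three different branches at some vertex. In the second case, removing them leaves a \emph{central} component adjacent to all three.

\begin{lem}\label{lem:triple}
For distinct $e,f,g$, let $Z=Z_e\cap Z_f\cap Z_g$, and let $Q\subset S'$ be the ideal of $x$-coefficients of elements of $Y_e\cap Y_f\cap Y_g\cap S(1,0)$.
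\begin{enumerate}
\item $Z$ is contained in the ideal generated by $Q$ and the variables in $Z$.
\item A variable $p_w\in Z$ lies in $Q$ if $e,f,g$ lie on a path, or if they do not and $w$ has a 1 at some leaf of the central component.
\end{enumerate}
\end{lem}

\begin{pf}
Let $\mu=p_{w_1}\cdots p_{w_r}$ be a minimal monomial generator of $Z$. Assign to each $d\in\{e,f,g\}$ an index $j(d)$ with $p_{w_{j(d)}}\in Z_d$. By minimality every index is used, so $r\le3$.

Take disjoint copies $T_0,\dots,T_r$ of $T$. Label the leaves of $T_0$ by 0, and those of $T_j$ by $w_j$. To \emph{switch at $d$} is to cut the copies of $d$ in $T_0$ and $T_{j(d)}$ and rejoin the ends crosswise. Switching at the edges of a subset $U\subseteq\{e,f,g\}$ again produces $r+1$ labeled copies of $T$, and hence a monomial $\mu_U$, with $\mu_\emptyset=x\mu$.

At the start, each edge to be cut has a 0 on both sides of it in its component. A switch exchanges two branches that both contain a 0, so this property persists. Hence no $\mu_U$ involves $y$, and $\mu_U-\mu_{U\cup\{d\}}\in Y_d$ for $d\notin U$. It follows that
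$$\Theta=\sum_U(-1)^{|U|}\mu_U\in Y_e\cap Y_f\cap Y_g.$$

The factors $x$ of $\mu_U$ correspond to components labeled only by 0. If $U\ne\emptyset$, every component contains one of the pieces into which some $T_j$ with $j\ge1$ has been cut. Such a piece contains a 1 if it is bounded by at most one cut, since $w_j$ is nonconstant on both sides of each edge assigned to it. We consider three cases.

\emph{Case $r=3$.} Each $T_j$ with $j\ge1$ is cut at most once. So only $\mu_\emptyset$ involves $x$, and $\mu\in Q$.

\emph{Case $r=2$.} Say $j(e)=j(f)=1$ and $j(g)=2$. By minimality $p_{w_1}\notin Z_g$, so $g$ is not between $e$ and $f$. Let $C$ be the component of $T-\{e,f\}$ adjacent to both edges. A term with $U\ne\emptyset$ can involve $x$ only if $U\supseteq\{e,f\}$ and $w_1$ is 0 on $C$. If $w_1$ is not 0 on $C$, then $\mu\in Q$.

Otherwise, switching at $e$ and $f$ exchanges two identical copies of $C$, so $\mu_{\{e,f\}}=x\mu$. If $g$ is not in $C$, then similarly $\mu_{\{e,f,g\}}=\mu_{\{g\}}$, which is free of $x$. Thus $2\mu\in Q$. If $g$ is in $C$, then $\mu_{\{e,f,g\}}=xp_{w_1'}p_{w_2'}$. Here $w_1'$ and $w_2'$ agree with $w_1$ and $w_2$ on the side of $g$ containing $e$ and $f$, and with $w_2$ and $0$, respectively, on the other side. Both are nonconstant, so $2\mu-p_{w_1'}p_{w_2'}\in Q$. Moreover $w_1'$ is nonconstant beyond each of the three edges, so $p_{w_1'}\in Z$. This proves (1).

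\emph{Case $r=1$.} Color the components of $T-U$ alternately with two colors. Then $\mu_U$ involves $x$ exactly when all the 1s of $w_1$ have the same color, and in that case $\mu_U=x\mu$. If the edges lie on a path, there is a 1 beyond each end of it, which forces $|U|$ to be even. In the other situation of (2), there is a 1 in each of the four components of $T-\{e,f,g\}$, which forces $U=\emptyset$. Either way, the $x$-coefficient of $\Theta$ is a positive multiple of $\mu$.\hfill\qed
\end{pf}

For $w$ variable at $v$, in the notation of Section \ref{sec:new}, put
$$m_1=p_{200}p_{022},\quad m_2=p_{020}p_{202},\quad m_3=p_{002}p_{220},\quad m_0=p_{200}p_{020}p_{002}.$$
The $y$-coefficients of the three minors making up $h_{v,w}$ form a relation $\tau_{v,w}$, whose entries at $e_1,e_2,e_3$ are
$$m_3-m_2,\qquad m_1-m_3,\qquad m_2-m_1.$$
Also $xp_w-m_i\in Y_{e_i}$, and $d_i=xm_i-m_0$ lies in $Y_{e_j}$ for $j\ne i$. For instance, $d_3=p_{002}(xp_{220}-p_{200}p_{020})$. Consequently
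$$b_{e_1e_2}=xp_w-m_1-m_2+m_3$$
and its cyclic shifts define a chain $b^{v,w}$, and
\begin{equation}\label{eq:bvw}
\partial b^{v,w}=2\tau_{v,w}.
\end{equation}
Moreover,
\begin{equation}\label{eq:cum}
x^2p_w-x(m_1+m_2+m_3)+2m_0\in Y_{e_1}\cap Y_{e_2}\cap Y_{e_3},
\end{equation}
since this symmetric expression equals $x(xp_w-m_1)-d_2-d_3$.

Let $[e,f,g]$ be the antisymmetric matrix with 1 in positions $(e,f)$, $(f,g)$, $(g,e)$, with $-1$ in the transposed positions, and with 0 elsewhere. Its row sums vanish, and for four distinct edges
\begin{equation}\label{eq:tetra}
[e,f,g]=[e',f,g]+[e,f,e']+[e,e',g].
\end{equation}

\begin{prop}\label{prop:rel}
A relation with entries in $S'$ is the sum of an $S'$-linear combination of the $\tau_{v,w}$ and a relation $\partial b$, where the chain $b$ has entries in $S'$.
\end{prop}

\begin{pf}
Fix $k\ge1$. Consider the chains $b'$ with entries in $S(k,0)$ for which $\partial b'$ is an $S'$-linear combination of the $\tau_{v,w}$. Their coefficients of $x^k$ form an $S'$-module $\mathcal C_k$. We claim that $\mu[e,f,g]\in\mathcal C_k$ whenever $\mu\in Z_e\cap Z_f\cap Z_g$.

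If $\mu\in Q$ is the $x$-coefficient of $\Theta\in Y_e\cap Y_f\cap Y_g\cap S(1,0)$, take $b'=x^{k-1}\Theta[e,f,g]$. By Lemma \ref{lem:triple}, this leaves the case where $\mu=p_w$ and the edges lie in different branches at a vertex $v$. Suppose $e$ does not meet $v$, and apply (\ref{eq:tetra}) with $e'$ the edge at $v$ leading toward $e$. Then $p_w\in Z_{e'}$ and the last two triples lie on paths, so we may replace $e$ by $e'$. Doing the same for $f$ and $g$, we reduce to $p_w[e_1,e_2,e_3]$ with $w$ variable at $v$. For $k=1$ use $b^{v,w}$. For $k\ge2$ multiply (\ref{eq:cum}) by $x^{k-2}[e_1,e_2,e_3]$. This proves the claim.

By Lemma \ref{lem:exact}, the given relation is $\partial b$ for some chain $b$. Suppose $b$ has degree $k\ge1$ in $x$. Its coefficient of $x^k$ has zero row sums, and by Lemma \ref{lem:lead}(2) has $(e,f)$ entry in $Z_e\cap Z_f$. As the $Z_e$ are monomial ideals, the coefficient of $x^k\mu$ in $b$, for a monomial $\mu\in S'$, is an antisymmetric scalar matrix with zero row sums, supported on $\{e:\mu\in Z_e\}$. Such a matrix is a linear combination of matrices $[e,f,g]$ with $e,f,g$ in this set. By the claim, subtracting a suitable $b'$ lowers the degree of $b$ in $x$. Induction on $k$ completes the proof.\hfill\qed
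\end{pf}

\begin{lem}\label{lem:h}
Let $w$ be variable at $v$.
\begin{enumerate}
\item $y\,h_{v,w}\in L(0,1)$.
\item If $w$ is not elementary at $v$, then $h_{v,w}\in K_T$.
\item If also $w'$ is variable at $v'$, then $h_{v',w'}h_{v,w}\in K_T$.
\end{enumerate}
\end{lem}

\begin{pf}
(1) We have $x\tau_{v,w}=\partial b$ for the chain with $b_{e_1e_2}=d_3$, $b_{e_2e_3}=d_1$, $b_{e_3e_1}=d_2$. By Lemma \ref{lem:step}, $xh_{v,w}\in L(1,0)$. Apply this to $\bar w$, interchange the states, and use (\ref{eq:bar}) together with $yK_T\subseteq L(0,1)$.

(2) By cyclic symmetry, assume $A_1$ consists of the clades $A'$ and $A''$, with $w$ nonconstant on $A'$. By (\ref{eq:bar}) we may also assume that $w$ has a 1 in $A''$. Let $e$ be the edge cutting off $A'$, so $p_w\in Z_e$. By (\ref{eq:tetra}),
$$[e_1,e_2,e_3]=[e,e_2,e_3]-[e,e_2,e_1]-[e,e_1,e_3],$$
and Lemma \ref{lem:triple}(2) applies to $p_w$ for each triple on the right. So some chain $b'$ with entries in $S(1,0)$ has $\partial b'=0$ and $x$-coefficient $p_w[e_1,e_2,e_3]$. Then $b^{v,w}-b'$ has entries in $S'$. Equation (\ref{eq:bvw}) and Lemma \ref{lem:step} give $h_{v,w}\in L(0,0)=K_T$.

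(3) If $q\in Y_f\cap S'$, then $q\tau_{v,w}=\partial b$, where $b_{ef}=-b_{fe}=q\,(\tau_{v,w})_e$ for $e\ne f$. So $qh_{v,w}\in K_T$ by Lemma \ref{lem:step}. It remains to show that $h_{v',w'}$ lies in $Y'=\sum_f(Y_f\cap S')$. The proof of Lemma \ref{lem:lead}(1) shows $K_T\subseteq Y'$, so by (\ref{eq:three}) we may consider $\Phi_{(12)}$ for $(v',w')$ instead. Expanding its minors along row $i=1$ shows that it is the sum of
$$-p_{100}(p_{012}p_{221}-p_{021}p_{212})+p_{112}(p_{201}p_{020}-p_{001}p_{220})+p_{112}(p_{001}p_{220}-p_{021}p_{200})$$
and its two images under cyclic shifts of the three indices. Each binomial in parentheses is a generator of some $Y_f$, and is free of $x$.\hfill\qed
\end{pf}

We can now describe the ideal completely.

\begin{thm}\label{thm:main}
Consider the 2-state GM+I model on a binary tree $T$ with $n\ge4$ taxa and $c$ cherries. The ideal $J_T$ is generated by the $3\times3$ minors of edge flattenings that avoid the two constant patterns, together with the $8(c-2)$ cubics $h_{v,w}$ with $w$ elementary at $v$. None of these cubics can be omitted. In particular, $J_T=K_T$ if and only if $T$ is a caterpillar. For every $T$ we have $J_T^2\subseteq K_T$, so the minors alone define $V_T^+$ as a set.
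\end{thm}

\begin{pf}
Let $u\in J_T$. By Corollary \ref{cor:one}, $u\in L(0,k)$ for some $k\ge1$. The coefficients of $y^k$ in its summands form a relation with entries in $S'$. By Proposition \ref{prop:rel}, this is $\partial b+\sum s_{v,w}\tau_{v,w}$, with the $s_{v,w}$ and the entries of $b$ in $S'$. Lemma \ref{lem:step} gives
$$u-y^{k-1}\sum s_{v,w}h_{v,w}\in L(0,k-1).$$
If $k\ge2$, Lemma \ref{lem:h}(1) now shows $u\in L(0,k-1)$. So we may take $k=1$, and then $u-\sum s_{v,w}h_{v,w}\in K_T$. By Lemma \ref{lem:h}(2), only elementary pairs are needed. The other statements follow from Proposition \ref{prop:new} and Lemma \ref{lem:h}(3).\hfill\qed
\end{pf}

\section{Bounded Degree for the $\kappa$-state GM+I Model}\label{sec:kappa}

Now let $\kappa\ge2$ be arbitrary. For an internal vertex $v$, let $V_v$ be the variety of tensors that have border rank at most $\kappa$ when viewed as 3-way tensors according to the sides of $v$. For a nonempty set $U$ of internal vertices, put
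$$V_U=\bigcap_{v\in U}V_v,\qquad V_U^+=\overline{V_U+\D}.$$
The set-theoretic form of the gluing theorem \cite{ARgm,DK} says that $V_T=V_U$ when $U$ contains all internal vertices.

\begin{rem}
For two states, $V_T$ and $V_T^+$ are defined in the same degree. For three states, $V_T$ is defined by quartics \cite{ARgm}, but $V_T^+$ never is. Indeed, the ideal of $3\times3\times3$ tensors of border rank at most 3 is generated by 27 quartics \cite{GSS}. They are the entries of $A\operatorname{adj}(B)C-C\operatorname{adj}(B)A$, where $B$ is one of three parallel slices and $A,C$ are the others. They have distinct multidegrees, and each involves every entry of $B$. So no nonzero combination of them avoids the diagonal entries. Hence all elements of $J_T$ of degree at most 4 vanish on the 27-dimensional space spanned by the patterns constant on each side of a vertex $v$. But $V_T^+$ meets this space in dimension at most $21+3$.
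\end{rem}

Two difficulties arise in gluing the varieties $V_v^+$. Different vertices may call for different diagonal corrections, and these corrections may exist only in a limit. To handle limits we first prove a metric form of the gluing theorem. Its proof adapts the standard error estimate for hierarchical singular value decompositions \cite{Gr}. Distances are taken in the standard Hermitian norm.

\begin{prop}\label{prop:dist}
For every tensor $P$,
$$\dist(P,V_U)^2\le\sum_{v\in U}\dist(P,V_v)^2.$$
\end{prop}

\begin{pf}
We use induction on $|U|$. If $|U|\ge2$, some edge separates one vertex $v\in U$ from $U'=U\smallsetminus\{v\}$. Flatten along this edge, with rows on the side of $U'$. The column taxa lie in a single side of each vertex of $U'$, so $V_{U'}$ is stable under right multiplication by square matrices. Likewise $V_v$ is stable under left multiplication.

Let $X\in V_{U'}$ and $X'\in V_v$ be nearest to $P$. Let $\pi$ and $\pi'$ be the orthogonal projections onto the column space of $X$ and the row space of $X'$. Then $\pi P\pi'$ is a right multiple of $X$ and a left multiple of $X'$, so it lies in $V_U$. Since $(1-\pi)X=0$ and $X'(1-\pi')=0$,
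$$\|P-\pi P\pi'\|^2=\|(1-\pi)P\|^2+\|\pi P(1-\pi')\|^2\le\|P-X\|^2+\|P-X'\|^2.$$
Apply the inductive hypothesis to $U'$.\hfill\qed
\end{pf}

Next we reconcile the corrections. We use the following theorem \cite{Cohen,HS}: in the polynomial ring with variables $z_{ij}$, $1\le i\le r$, $j\in\mathbb N$, every ideal stable under permutations of the second index is generated by finitely many orbits.

\begin{lem}\label{lem:helly}
Let $\Sigma$ be a nonempty subvariety and $\D$ a linear subspace of a finite-dimensional Hermitian space $E$. Call a finite family of points $P_j\in E$ \emph{compatible} if
$$\inf_{d\in\D}\sum_j\dist(P_j-d,\Sigma)^2=0.$$
There is an $N\ge1$ such that a family is compatible whenever all its subfamilies of size at most $N$ are.
\end{lem}

\begin{pf}
The compatible $m$-tuples form the closure $X_m$ of the constructible set $\{(s_1+d,\dots,s_m+d):s_j\in\Sigma,\ d\in\D\}$, so $X_m$ is a variety. Compatibility is preserved by permuting, deleting, or repeating points. The ideals of the $X_m$ thus form an increasing sequence, whose union is stable under permuting the points. By the theorem quoted, the union is generated by the orbits of the ideal of a single $X_N$.

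Given $P_1,\dots,P_m$ satisfying the hypothesis, extend the sequence by repeating $P_m$ forever. Any $N$ of its terms are compatible, so all these generators vanish on it. Hence so does the ideal of $X_m$.\hfill\qed
\end{pf}

To apply this, we move all vertices into one fixed space. Call a finite-dimensional Hermitian space \emph{pointed} if it has a distinguished orthonormal $\kappa$-tuple, and a linear map \emph{pointed} if it takes one distinguished tuple to the other. The tensor space of a nonempty set of taxa is pointed by the constant patterns, and $\C^r$ by its first $\kappa$ basis vectors. A tensor product of pointed spaces contains a natural copy of $\D$, on which tensor products of pointed maps act as the identity.

\begin{lem}\label{lem:compress}
Let $E_1,\dots,E_m$ be pointed, and suppose the flattening of $P\in\bigotimes E_i$ at each single factor has rank at most $r-\kappa$. Then there are pointed maps $\phi_i:E_i\to\C^r$ and $\psi_i:\C^r\to E_i$, of norm at most 1, whose tensor products satisfy $\psi\phi P=P$.
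\end{lem}

\begin{pf}
The column space of the $i$th flattening and the distinguished vectors span a subspace of dimension at most $r$. Let $\phi_i$ be the orthogonal projection onto it, followed by a pointed isometric embedding in $\C^r$. Let $\psi_i$ be the adjoint of $\phi_i$.\hfill\qed
\end{pf}

\begin{thm}\label{thm:bounded}
For each $\kappa\ge2$ there are integers $N$ and $D$ such that, for the $\kappa$-state GM+I model on every binary tree $T$,
$$V_T^+=\bigcap_{1\le|U|\le N}V_U^+,$$
and $V_T^+$ is the common zero set of invariants of degree at most $D$.
\end{thm}

\begin{pf}
Let $\Sigma\subset(\C^{3\kappa})^{\otimes3}$ be the variety of tensors of border rank at most $\kappa$. Take $N$ from Lemma \ref{lem:helly}, so that it depends only on $\kappa$. Clearly $V_T^+$ lies in the intersection.

Conversely, let $P$ lie in the intersection. Since $P\in V_{\{v\}}^+$, its flattenings at the three sides of $v$ have rank at most $2\kappa$. Take $\phi,\psi$ from Lemma \ref{lem:compress} with $r=3\kappa$, and put $P_v=\phi P$. These maps carry $V_v$ into $\Sigma$ and $\Sigma$ into $V_v$. They exchange $P-d$ and $P_v-d$, and do not increase distances. Therefore
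$$\dist(P-d,V_v)=\dist(P_v-d,\Sigma)\qquad\text{for all }d\in\D.$$
For $|U|\le N$, the assumption $P\in V_U^+$ thus makes $(P_v)_{v\in U}$ compatible. By Lemma \ref{lem:helly}, the family of all $P_v$ is compatible. Proposition \ref{prop:dist} now gives $\inf_d\dist(P-d,V_T)=0$, so $P\in V_T^+$.

It remains to define each $V_U^+$ with $|U|\le N$ in bounded degree. Deleting $U$ from $T$ partitions the taxa into $m\le2N+1$ nonempty blocks, and each $v\in U$ groups the blocks into three sets. The complement of a block is a disjoint union of at most $N$ sides of edges that meet $U$. On $V_U$ each of these sides has flattening rank at most $\kappa$. So on $V_U^+$ the flattening at a block has rank at most $r-\kappa$, where now $r=\kappa^N+2\kappa$.

The same groupings define an analog $\widetilde V_U^+$ of $V_U^+$ in $(\C^r)^{\otimes m}$. Tensor products of pointed maps on the blocks carry each of these varieties into the other. By Lemma \ref{lem:compress}, $P\in V_U^+$ if and only if its block flattenings have rank at most $r-\kappa$ and $\phi P\in\widetilde V_U^+$ for every such product $\phi$.

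The first condition is given by minors of size $r-\kappa+1$. The second is given by linear substitutions in the equations of $\widetilde V_U^+$. That variety depends only on $m$ and on at most $N$ partitions of $\{1,\dots,m\}$. There are thus finitely many possibilities for it as $T$ and $U$ vary, and the degree bound follows.\hfill\qed
\end{pf}

\section{Bounded Degree for Group-based Models with Invariable Sites}\label{sec:group}

In this section $V_T$ is the variety of the Jukes--Cantor, Kimura 2-parameter, or Kimura 3-parameter model of DNA evolution, with uniform root distribution. As before, $V_T^+=\overline{V_T+\D}$.

We recall the description of $V_T$ from \cite{SS}. Let $\Lambda$ be the set $\mathbb Z_2\times\mathbb Z_2$ with, respectively, three, two, or none of its nonzero elements identified. A triple of labels in $\Lambda$ is \emph{admissible} if it is the image of a triple with sum zero. The linear span of $V_T$ has Fourier coordinates $q_\lambda$, indexed by the labelings $\lambda$ of the edges that are admissible at every internal vertex. In these coordinates $V_T$ is the toric variety parameterized by $q_\lambda=\prod_ea_{e,\lambda(e)}$. Its ideal $I\subset\C[q_\lambda]$ has a Gr\"obner basis of degree at most 4.

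The span of $V_T$ meets $\D$ in the line through the uniform diagonal tensor, whose Fourier coordinates all equal 1. Write $x=q_0$ for the coordinate of the zero labeling, and $R=\C[q_\lambda-q_0]$, so that $\C[q_\lambda]=R[x]$. In suitable linear coordinates, the ideal of $V_T^+$ is then generated by linear forms and $I\cap R$.

Let $I_{\le k}$ be the set of elements of $I$ of degree at most $k$ in $x$, and $C_k\subset R$ the ideal of their coefficients of $x^k$. These are Green's partial elimination ideals \cite{Green}, and
$$I\cap R=C_0\subseteq C_1\subseteq\cdots.$$
The following lemma holds for any homogeneous ideal in a polynomial ring $R[x]$. Its proof uses the mapping cone sequence that Han and Kwak \cite{HK} applied to inner projections.

\begin{lem}\label{lem:tor}
Let $b\ge1$. Suppose that $\Tor_j^{R[x]}(I,\C)$ for $j\le2$, and $\Tor_j^R(C_k,\C)$ for $j\le1$ and $k\ge1$, vanish in degrees above $b$. Suppose also that $C_k=C_b$ for $k\ge b$. Then $C_0$ is generated in degree at most $2b$.
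\end{lem}

\begin{pf}
Write $H_j(M)=\Tor^R_j(M,\C)$. Fix $d>2b$ and put $k=d-b-1\ge b$. For $1\le l\le k$, the module $I_{\le l}/I_{\le l-1}\cong C_l(-l)$ has no $H_0$ or $H_1$ in degree $d$. This, and the same argument for $d+1$, give
$$H_0(C_0)_d\cong H_0(I_{\le k})_d,\qquad H_0(C_0)_{d+1}\cong H_0(I_{\le k+1})_{d+1}.$$
Multiplication by $x$ maps the degree $d$ part of the exact sequence
$$H_1(I)\to H_1(I/I_{\le k})\to H_0(I_{\le k})\to H_0(I)\to H_0(I/I_{\le k})$$
to the degree $d+1$ part of the corresponding sequence for $k+1$. Since the $C_l$ are constant for $l\ge k$, the map $x:I/I_{\le k}\to I/I_{\le k+1}$ is bijective. The exact sequence
$$\Tor^{R[x]}_{j+1}(I,\C)_{d+1}\to H_j(I)_d\xrightarrow{\,x\,}H_j(I)_{d+1}\to\Tor^{R[x]}_j(I,\C)_{d+1}$$
shows that its middle map is bijective for $j=0,1$. By the five lemma, $H_0(C_0)_d\cong H_0(C_0)_{d+1}$. So $C_0$ has the same number of minimal generators in every degree above $2b$. As it is finitely generated, this number is zero.\hfill\qed
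\end{pf}

We verify the hypotheses uniformly in $T$ by combining Gr\"obner bases with Kruskal's tree theorem \cite{Kr}, an approach to Noetherianity also taken in \cite{Barter}.

\begin{lem}\label{lem:kruskal}
There is a $b_0\ge1$, independent of $T$, such that every $C_k$ with $k\ge1$ has a Gr\"obner basis of degree at most $b_0$ in suitable linear coordinates, and $C_k=C_{b_0}$ for $k\ge b_0$.
\end{lem}

\begin{pf}
Root $T$ at a leaf, and order the two children of each internal vertex. Let $v$ range over the root and the internal vertices, and let $\lambda|_v$ be the ordered list of labels on the edges at $v$. Introduce a variable $t_{v,a}$ for each possible list $a$. Define
$$\theta:R\to\C[t_{v,a}],\qquad q_\lambda-q_0\mapsto\sum_v\bigl(t_{v,\lambda|_v}-t_{v,0}\bigr).$$

We first show $\ker\theta\subseteq C_1$. The kernel is generated by linear forms with integer coefficients. Such a form is $\sum_iq_{\lambda_i}-\sum_iq_{\mu_i}$, where the two lists of labelings have the same multiset of restrictions at every $v$. Working down from the root, we can turn one list into the other by repeatedly exchanging the parts of two labelings below an edge on which they agree. Indeed, once the lists agree at the parent of $v$, permuting the parts below the edge into $v$, among labelings with equal label on that edge, makes them agree at $v$. An exchange of $\lambda,\lambda'$ for $\mu,\mu'$ gives a quadric $q_\lambda q_{\lambda'}-q_\mu q_{\mu'}\in I_{\le1}$. Its $x$-coefficient over $R$ is $q_\lambda+q_{\lambda'}-q_\mu-q_{\mu'}$, which proves the containment.

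Order the vertices with ancestors before descendants and left branches before right. Use the lexicographic term order in which variables at earlier vertices are larger, with a fixed order on the lists $a$. Let $\mathcal M(T)$ be the set of monomials $x^km$, where $k\ge1$ and $m$ is the leading monomial of a nonzero element of $\theta(C_k)$.

Suppose $T'$ is the tree induced by $T$ on a subset of the taxa containing the root. A labeling of $T'$ extends to $T$ by repeating each label along the corresponding path and putting 0 elsewhere. The resulting ring homomorphism preserves $x$, $R$, and $I$, and so maps $C_k$ for $T'$ into $C_k$ for $T$. Under $\theta$ it corresponds to the substitution
$$t_{v,a}\mapsto t_{v,a}+\sum_ut_{u,a_u}.$$
Here $u$ runs over the interior vertices of the paths representing the edges of $T'$ just below $v$, and $a_u$ is determined by $a$. (Vertices off these paths make equal contributions for $\lambda$ and $0$, which cancel.) Each $u$ comes after $v$, so leading monomials are preserved. Thus $\mathcal M(T')\subseteq\mathcal M(T)$.

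Consider any infinite sequence of trees $T_i$ with monomials $m_i\in\mathcal M(T_i)$. Label each vertex by the exponents of its variables. By Kruskal's theorem for labeled plane trees and Dickson's lemma, there are $i<j$ and an identification of $T_i$ with an induced subtree of $T_j$, respecting the root and the order of children, under which $m_i$ divides $m_j$. The elements of the sets $\mathcal M(T)$ that are minimal under divisibility therefore have degrees bounded by some $b_0$. Otherwise a sequence of them with strictly increasing degrees would give a contradiction.

Finally, choose linear coordinates on $R$ consisting of a basis of the linear forms in $\ker\theta$, followed by forms whose images have distinct, decreasing leading variables. The lexicographic initial ideal of $C_k$ is generated by the first group of coordinates and by the monomials corresponding to the $m$ with $x^km\in\mathcal M(T)$. It is thus generated in degree at most $b_0$, and is constant for $k\ge b_0$. Nested ideals with equal initial ideals are equal.\hfill\qed
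\end{pf}

\begin{thm}\label{thm:group}
There is an integer $D$ such that, for the Jukes--Cantor, Kimura 2-parameter, and Kimura 3-parameter models with invariable sites, the ideal of $V_T^+$ is generated in degree at most $D$ for every binary tree $T$.
\end{thm}

\begin{pf}
If a homogeneous ideal has a Gr\"obner basis of degree at most $a$, the Taylor resolution of its initial ideal shows that its $\Tor_j$ with $\C$ vanishes above degree $(j+1)a$. Apply this to $I$ with $a=4$, and to the $C_k$ with $a=b_0$. Lemma \ref{lem:tor} then applies with $b=\max(12,2b_0)$.\hfill\qed
\end{pf}

\section{Model Fit and Further Questions}\label{sec:end}

Empirical pattern frequencies do not lie exactly on the model, and the denominators in the formulas of \cite{AR} for the invariable site parameters may vanish on them. Proposition \ref{prop:dist} gives a measure of fit that needs no division. Since there are $n-2$ internal vertices and $V_T\subseteq V_v$, every tensor $P$ satisfies, for the GM+I model,
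$$\dist(P,V_T^+)^2\ \le\ \inf_{d\in\D}\sum_v\dist(P-d,V_v)^2\ \le\ (n-2)\dist(P,V_T^+)^2.$$
The approximation problems at the individual vertices are coupled only through the $\kappa$ entries of $d$, which play the role of $\delta\boldsymbol\pi_I$. We have not studied the statistical behavior of this criterion.

Several algebraic questions remain. We have not shown that the GM+I ideal is generated in bounded degree when $\kappa\ge3$, since Theorem \ref{thm:bounded} concerns only its zero set. For two states, Theorem \ref{thm:main} shows that $N=1$ and $D=3$ suffice, but we have no explicit values for more states, or for Theorem \ref{thm:group}. It would also be of interest to treat non-binary trees, and models with several nonzero rates.

\end{document}
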